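# Minimax Estimation of the Partial Credit Model on Arbitrarily Fine Rating Scales with Ordered Thresholds and Bounded Abilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sample theory for the Partial Credit Model (PCM) treats the top score $K$ as a constant. The spectral guarantee of Nguyen & Zhang (2024) needs at least order $K^8$ responses per item. We show that ordered thresholds remove the dependence on $K$. Rescale the scores to $[0,1]$, and assume that abilities are bounded, item variances are bounded below and the design has a spectral gap. Suppose each user gives two responses and each item receives $N$ on average. Then a convex program without tuning parameters estimates the response distributions, up to a common shift of ability, with average squared Hellinger error $O(\min\{K/N,\,N^{-4/5}\})$. This holds for any number $m\ge2$ of items and any $K$, including continuous ratings. For balanced designs the rate is minimax optimal, even among estimators that know every ability. One response per user is not enough when $K\ge 2$. If no ordering condition is imposed, uniform consistency requires at least $K$ responses per user. The proof rests on a stability inequality, uniform in $K$: the law of two log-concave responses given their sum determines both laws up to a common exponential tilt.

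## 1. Introduction

Item response theory separates the properties of items from those of the people who respond to them. For graded responses, the standard model with this separation is the Partial Credit Model (Andrich, 1978; Masters, 1982). A user gives item $i$ a score $k\in\{0,\dots,K\}$. The log odds of $k$ against $k-1$ equal the user's ability minus a threshold $\beta_i^{(k)}$.

Write $x=k/K$ and $\varphi_i(x)=-\sum_{s\le k}\beta_i^{(s)}$, and let $\theta_l$ be $K$ times the ability of user $l$. The model becomes

$$\Pr(X_{li}=x)\ \propto\ \exp\{\varphi_i(x)+\theta_l x\}. \tag{1}$$

This form also makes sense for a continuous rating $x\in[0,1]$. The thresholds are *ordered*, meaning $\beta_i^{(1)}\le\dots\le\beta_i^{(K)}$, exactly when $\varphi_i$ is concave.

The abilities are incidental parameters in the sense of Neyman & Scott (1948). When users give few responses, fitting the abilities jointly with the items is inconsistent, and integrating them out requires a model for their distribution. Nguyen & Zhang (2024) avoid both problems with a spectral algorithm based on detailed balance between adjacent scores. They prove that it is rate optimal when $K$ is fixed.

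Percentage marks and sliders lie outside that theory. It requires order $\gamma^{-4}$ responses per item, where $\gamma\le K^{-2}$ is the smallest probability of a pair of scores. The algorithm also reads only $O(K)$ of the $(K+1)^2$ cells of each pairwise table, so on a fine scale it discards almost all the data. For large $K$, each item is an unknown function and each user adds a nuisance parameter. It is natural to ask whether the items can still be learned, and what the unknown abilities cost.

**Our Contribution.** We work under the assumptions of Section 2: bounded abilities in the units of (1), item variances bounded below, and a design with a spectral gap. Under these assumptions, unknown abilities cost only a constant factor.

- With ordered thresholds and two responses per user, a convex estimator has error $O(\min\{K/N,N^{-4/5}\})$ (Theorem 4.2). There are no logarithmic factors, and no condition links the numbers of users, items and categories.
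- For balanced designs, no estimator does better, even with known abilities (Theorem 4.3).
- Two responses per user are necessary when $K\ge2$. Without any ordering condition, at least $K$ are necessary (Theorem 4.4).
- The estimator extends to every convex class of items whose log densities lie within a constant of concave functions. Its error is governed by the usual entropy integral for density estimation (Theorem 5.1).

The main tool is a global stability inequality (Theorem 4.1). It needs neither smoothness nor a lower bound on the probabilities of individual categories.

**Related Works.** Eliminating an ability by conditioning on a total score goes back to Rasch (1960) and Andersen (1970). Andrich & Luo (2003) develop a pairwise version for graded items. Müller (1987) gives a parametric model for continuous ratings, with quadratic $\varphi_i$. Adams et al. (2012) review the debate over ordered thresholds. For binary items, Yang & Ma (2024; 2026) obtain guarantees from sparse data by splitting each user's responses into disjoint pairs, a device that we also use. None of these works gives a rate that is uniform in $K$.

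For independent samples from one log-concave density, the rate $N^{-4/5}$ is due to Doss & Wellner (2016) and Kim & Samworth (2016). Diakonikolas et al. (2016) also treat the discrete case. In our setting, every pair of observations has its own unknown tilt.

Our objective is an instance of conditional noise-contrastive estimation (Ceylan & Gutmann, 2018), with noise that preserves the total score. The stability inequality is related to linearity testing (Blum et al., 1993). It is also related to an $L^2$ projection inequality of Johnson & Barron (2004), which assumes finite Fisher information. The truncation of log likelihood ratios follows Wong & Shen (1995).

## 2. Model Description

Let $K\in\{1,2,\dots,\infty\}$ and $h=1/K$. For finite $K$, the scale is $\mathbb X=\{0,h,\dots,1\}$, and $\mu$ is $h$ times counting measure on $h\mathbb Z$. Intervals are then understood as subsets of $h\mathbb Z$. For $K=\infty$, we have $h=0$, $\mathbb X=[0,1]$, and $\mu$ is Lebesgue measure.

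Let $f_{\varphi,\theta}$ be the $\mu$-density on $\mathbb X$ proportional to $e^{\varphi(x)+\theta x}$. There are $m\ge2$ items, with true functions $\boldsymbol\varphi^*=(\varphi_1^*,\dots,\varphi_m^*)$. We write $f_i=f_{\varphi_i^*,0}$.

There are $n$ independent users. User $l$ receives two distinct items $(i_l,j_l)$ and gives independent responses $X_l,Y_l$ according to (1). The pair may be fixed or random, and its law may depend on $\theta_l$. We also allow a user to be absent with some probability, in which case $n$ denotes the expected number present. Define

$$\pi_{ij}=\frac1{2n}\sum_l\Pr\big(\{i_l,j_l\}=\{i,j\}\big),\qquad \pi_i=\sum_j\pi_{ij},\qquad N=\frac{2n}{m}.$$

Items with $\pi_i=0$ play no role and can be deleted.

Fix $B\ge1$. Let $\Phi_B$ be the set of measurable functions on $\mathbb X$ that lie within $B$, in supremum norm, of a real-valued concave function. We make three assumptions.

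- **(A1) Items.** Each $\varphi_i^*$ belongs to $\Phi_B$, and each $f_i$ has variance at least $1/B$.
- **(A2) Users.** $|\theta_l|\le B$ for all $l$.
- **(A3) Design.** For all $z\in\mathbb R^m$, $\ \sum_{i,j}\pi_{ij}(z_i-z_j)^2\ge B^{-1}\sum_{i,j}\pi_i\pi_j(z_i-z_j)^2$.

Assumptions (A1) and (A2) describe a scale that is graded more and more finely. Responses spread over a fixed fraction of the scale. Ability changes the odds of the top score against the bottom score by a bounded factor, so abilities lie in $[-B/K,B/K]$ in the units of the thresholds. For fixed $K$, both assumptions follow from the bounded-parameter assumption of Nguyen & Zhang. Assumption (A3) holds for uniformly random pairs and for fixed expander designs.

A common shift of all abilities is not identifiable. With $H^2(f,g)=\int(\sqrt f-\sqrt g)^2d\mu$, we therefore measure error by

$$\mathcal D(\boldsymbol\varphi)=\inf_{t\in\mathbb R}\ \sum_i\pi_i\,H^2(f_{\varphi_i,t},\,f_i).$$

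Up to a constant depending on $B$, this also bounds the error in the response distributions at every ability in $[-B,B]$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $B$ and may change from line to line.

## 3. Algorithm

For each user, the algorithm creates a decoy by moving a random amount of credit from one item to the other. The observed pair and the decoy have the same total, so the odds between them do not involve the ability. The items are fitted by logistic discrimination between the two.

**Algorithm 1: Credit Transfer Estimator**

**Input:** The observations $(i_l,j_l,X_l,Y_l)$, and a convex class $\mathcal C\subset\Phi_B^m$. By default, $\mathcal C$ consists of all $m$-tuples of concave functions.

1. For each user, draw $D_l$ independently from the $\mu$-uniform law on $[-1,1]$.
2. Discard the user if $(X_l+D_l,\,Y_l-D_l)\notin\mathbb X^2$.
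3. Over the remaining users, form
$$\mathcal L(\boldsymbol\varphi)=\sum_l\log\Big(1+e^{\varphi_{i_l}(X_l+D_l)+\varphi_{j_l}(Y_l-D_l)-\varphi_{i_l}(X_l)-\varphi_{j_l}(Y_l)}\Big).$$

**Output:** Any $\hat{\boldsymbol\varphi}\in\mathcal C$ with $\mathcal L(\hat{\boldsymbol\varphi})\le\inf_{\mathcal C}\mathcal L+1$.

The default estimator does not use $B$. Its objective is convex, contains no normalizing constants, and involves four function values per user. Concavity is a linear inequality on each three consecutive evaluation points of an item. The fitted values extend to $\mathbb X$ by linear interpolation and extrapolation. The program therefore has at most four variables and four constraints per user, whatever the value of $K$.

## 4. Analysis

**Detailed Balance.** Let $\Omega$ be the set of $\omega=(x,y,D)$ such that $(x,y)$ and $(x+D,y-D)$ both lie in $\mathbb X^2$. The involution $\tilde\omega=(x+D,y-D,-D)$ preserves $\mu^3$. For a pair of items $(i,j)$, put

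$$p(\omega)=f_i(x)f_j(y),\qquad \tilde p(\omega)=p(\tilde\omega),\qquad q=\frac{p}{p+\tilde p}.$$

Define $p',\tilde p',q'$ in the same way from the densities $g_i=f_{\varphi_i,0}$ of a candidate $\boldsymbol\varphi$. Given the unordered pair $\{\omega,\tilde\omega\}$, the observation is $\omega$ with probability $q$, whatever the ability. Also,

$$\mathcal L(\boldsymbol\varphi^*)-\mathcal L(\boldsymbol\varphi)=\sum_l\log(q'/q). \tag{2}$$

For $D=\pm h$, this is the balance relation behind the spectral algorithm. Algorithm 1 uses transfers of all sizes.

**Stability.** The information that the pair $(i,j)$ carries against a candidate is

$$\mathcal E_{ij}(\boldsymbol\varphi)=\int_\Omega(p+\tilde p)\,d^2(q,q')\,d\mu^3,$$

where $d^2(q,q')=(\sqrt q-\sqrt{q'})^2+(\sqrt{1-q}-\sqrt{1-q'})^2$.

**Theorem 4.1.** *Under (A1) and (A3), every $\boldsymbol\varphi\in\Phi_B^m$ satisfies*

$$\mathcal D(\boldsymbol\varphi)\le C\sum_{i,j}\pi_{ij}\,\mathcal E_{ij}(\boldsymbol\varphi).$$

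If $\mathcal E_{ij}$ is small, the increments of $\varphi_i-\varphi_i^*$ depend mainly on the size of the transfer. An exact summation identity then forces this difference to be nearly affine on an interval where $f_i$ is large. Concavity carries the conclusion into the tails.

**The Error Bound.**

**Theorem 4.2.** *Assume (A1)–(A3), and suppose that every $\varphi_i^*$ is concave. For every $\lambda>0$, with probability at least $1-e^{-\lambda}$, the default estimator satisfies*

$$\mathcal D(\hat{\boldsymbol\varphi})\le C\Big(\min\Big\{\frac KN,\ N^{-4/5}\Big\}+\frac\lambda n\Big).$$

*In particular, $\mathbb E\,\mathcal D(\hat{\boldsymbol\varphi})\le C\min\{K/N,N^{-4/5}\}$.*

Thus, once $K$ exceeds $N^{1/5}$, refining the scale has no further cost in rate.

**Lower Bounds.** In the next two theorems, $B\ge100$ and the weights in $\mathcal D$ are $1/m$.

**Theorem 4.3.** *Consider any non-adaptive design in which each item receives at most $N$ responses in expectation. Suppose all abilities are known to be zero. Then*

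$$\inf_{\hat{\boldsymbol\varphi}}\ \sup_{\boldsymbol\varphi^*}\ \mathbb E\,\mathcal D(\hat{\boldsymbol\varphi})\ \ge\ c\min\{1,\ K/N,\ N^{-4/5}\},$$

*where the supremum is over concave items satisfying (A1).*

**Theorem 4.4.** *Let $K\ge2$, fix the design, and let the abilities be unknown in $[-1,1]$. In each case below, the minimax risk is bounded below by a positive number that depends only on $K$.*

*(a) Each user answers one item, and the items are concave and satisfy (A1).*

*(b) $K$ is finite, each user answers at most $K-1$ items, and the only restriction on the items is that each $f_i$ has variance at least $1/B$.*

## 5. Algorithmic Extensions

**Other Classes of Items.** Let $C_0$ be a sufficiently large constant depending only on $B$. For a class $\mathcal C$, let $\mathcal G(\delta)$ consist of the tuples $(\min\{\sqrt{f_{\varphi_i,t}},C_0\})_{i\le m}$ for which

$$\boldsymbol\varphi\in\mathcal C,\qquad t\in\mathbb R,\qquad \sum_i\pi_iH^2(f_{\varphi_i,t},f_i)\le2\delta^2.$$

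Let $\mathcal H(\varepsilon,\delta)$ be the logarithm of its $\varepsilon$-bracketing number in the norm $(\sum_i\pi_i\|\cdot\|_{L^2(\mu)}^2)^{1/2}$.

**Theorem 5.1.** *Assume (A1)–(A3). Run Algorithm 1 with a convex class $\mathcal C\subset\Phi_B^m$ containing $\boldsymbol\varphi^*$. There is $c>0$, depending only on $B$, such that if $\delta\le c$ and*

$$\mathcal J(\delta):=\int_0^\delta\sqrt{m+\mathcal H(\varepsilon,\delta)}\,d\varepsilon\ \le\ c\sqrt n\,\delta^2,$$

*then $\Pr(\mathcal D(\hat{\boldsymbol\varphi})\ge\delta^2)\le e^{-cn\delta^2}$.*

Apart from the term $m$, this is the familiar condition for maximum likelihood without nuisance parameters.

**Corollary 5.2.** *In the setting of Theorem 5.1:*

*(a) If $K<\infty$ and $\mathcal C=\Phi_B^m$, then $\mathbb E\,\mathcal D(\hat{\boldsymbol\varphi})\le CK/N$.*

*(b) If each $\varphi_i$ ranges over a Hölder ball of order $s>1/2$ and radius $B$, restricted to $\mathbb X$, then $\mathbb E\,\mathcal D(\hat{\boldsymbol\varphi})\le C_{B,s}N^{-2s/(2s+1)}$ for every $K$.*

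**Uniform Sampling.** In the sampling model of Nguyen & Zhang, each of $n$ users answers each item independently with probability $p$.

**Corollary 5.3.** *In this model, assume (A1), (A2), ordered thresholds and $mp\ge1$. Disjoint pairs can be selected from the responses so that Algorithm 1 satisfies, with weights $1/m$,*

$$\mathbb E\,\mathcal D(\hat{\boldsymbol\varphi})\le C\min\{K/(np),\ (np)^{-4/5}\}.$$

Theorem 4.3 gives a matching lower bound when $np\ge1$. The conditions $np^2\gtrsim\log m$ and $mp\gtrsim\log n$ of the spectral guarantee are not needed.

## 6. Conclusion

With ordered thresholds and under (A1)–(A3), two responses per user give the same rate as known abilities, on a scale of any resolution. The guarantees concern the response distributions, averaged over items. They do not bound individual thresholds uniformly in $K$, and we have not optimized the dependence on $B$. Entrywise bounds and unbounded responses, such as counts and response times, remain open.

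## A. Proofs

### A.1. Preliminaries

Integrals are taken with respect to $\mu$ or its powers. Differentiating the square root of the density along a segment gives

$$H(f_{\varphi,t},f_{\psi,t'})\le\|\varphi-\psi\|_\infty+|t-t'|. \tag{3}$$

The objective is unchanged by $(i,j,x,y,D)\mapsto(j,i,y,x,-D)$, so we may assume that each pair is listed in random order. Let $Z_l=(i_l,j_l,X_l,Y_l,D_l)$. Functions of $Z_l$ are set to zero for absent or discarded users. By (1) and (A2),

$$\sum_l\mathbb E\,\gamma(Z_l)=n\sum_{i,j}\pi_{ij}\int_\Omega\gamma(i,j,\omega)\,p\,w_{ij},\qquad c\le w_{ij}\le C. \tag{4}$$

Here $w_{ij}$ depends only on $x+y$, so it is invariant under $\omega\mapsto\tilde\omega$. The abilities enter the upper bounds only through (4).

**Lemma A.1.** *There are $L\in[c,1]$, a multiple of $h$ if $h>0$, and points $a_i$ with the following properties. The interval $[a_i-L+h,\ a_i+3L-2h]$ lies in $\mathbb X$, and $f_i\ge c$ on it. Also, $f_i\le C$ on $\mathbb X$. With $b_i=a_i+2L-h$,*

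$$f_i(x')\le Cf_i(x)\quad\text{whenever } a_i\le x\le x'\ \text{ or }\ x'\le x\le b_i. \tag{5}$$

*Proof.* Choose a log-concave function $f^\circ$ within a factor $e^B$ of $f_i$. Let $I=\{f^\circ\ge c_0\}$, where $c_0=e^{-B}/(4B)$. This is an interval, and $f_i$ gives its complement mass at most $1/(2B)$. Hence $1/B\le\operatorname{diam}(I)^2+1/(2B)$, so $\operatorname{diam}(I)\ge d_0:=(2B)^{-1/2}$.

If $h>d_0/5$, take $L=h$. Otherwise take an admissible $L\in[d_0/10,d_0/5]$. In both cases, $I$ contains a closed interval of length $4L-3h$.

For $x\in I$, choose $x_1\in I$ with $|x-x_1|\ge d_0/3$. On the half of the segment next to $x$, log-concavity gives $f^\circ\ge\sqrt{c_0f^\circ(x)}$. This half has measure at least $d_0/6$, and $\int f^\circ\le e^B$. Thus $f^\circ\le C$.

Finally, if $a_i\le x\le x'$, then $f^\circ(x)\ge\min\{f^\circ(a_i),f^\circ(x')\}\ge cf^\circ(x')$. The other case of (5) is symmetric. ∎

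Define the *core* and the two *wings* of item $i$ by

$$J_i=[a_i,b_i],\qquad W_i^-=[a_i+h-L,\ a_i+h],\qquad W_i^+=[b_i-h,\ b_i-h+L].$$

The density $f_i$ lies in $[c,C]$ on all three.

For a candidate $\varphi_i\in\Phi_B$, choose a concave $\varphi_i^\circ$ within $B$ of it. Let $\sigma_i^-$ be its right slope at $a_i$, and let $\sigma_i^+$ be its left slope at $b_i$. For $h>0$, these are one-step difference quotients. By concavity:

- $\sigma_i^-\ge\sigma_i^+$;
- chord slopes are at least $\sigma_i^-$ within $W_i^-$, and at most $\sigma_i^-$ to the right of $a_i$;
- chord slopes are at most $\sigma_i^+$ within $W_i^+$, and at least $\sigma_i^+$ to the left of $b_i$.

The *steepness* of the candidate is $s_i=\max\{\sigma_i^-,-\sigma_i^+\}=\max\{|\sigma_i^-|,|\sigma_i^+|\}$.

**Lemma A.2.** *Let $g_i=f_{\varphi_i,0}$, and let $C_A$ denote a constant depending only on $A$ and $B$.*

*(a) If $s_i\le A$, then $g_i$ satisfies (5) with constant $C_A$. Moreover, $g_i\le C_A$ on $\mathbb X$ and $g_i\ge1/C_A$ on $J_i$.*

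*(b) There is $A_0=A_0(B)$ such that $s_i>A_0$ implies $H^2(g_i,f_i)\ge c$.*

*(c) The set*
$$E_{ij}=\{(x,y,D):\ x,x+D\in W_i^-,\ \ y,y-D\in W_j^+,\ \ D\ge L/2\}$$
*has measure at least $c$, and $p,\tilde p\in[c,C]$ on it. If $\sigma_i^--\sigma_j^+\ge A\ge0$, then $\log q'\le4B-AL/2$ on it.*

*Proof.* (a) The slope bounds give (5) with constant $e^{A+2B}$. In particular, $g_i(x')\le C_Ag_i(x)$ for all $x\in J_i$ and $x'\in\mathbb X$. Integrating over $x$, or over $x'$, gives the other two claims.

(b) Suppose $\sigma_i^->A_0$; the other case is symmetric. The first and last thirds of $W_i^-$ each have measure at least $L/3$. Every value of $g_i$ on the last third is at least $e^{A_0L/3-2B}$ times every value on the first. For large $A_0$, either $g_i\le f_i/4$ throughout the first third or $g_i\ge4f_i$ throughout the last.

(c) The measure is $\int_{[L/2,L]}(L-D+h)^2\,d\mu(D)\ge L^3/24$. On this set,
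$$-\log q'\ge\log(\tilde p'/p')\ge D(\sigma_i^--\sigma_j^+)-4B.$$
This proves the claim. ∎

### A.2. Overview of Upper Bound Proofs

Section A.3 proves the stability inequality. A standard likelihood argument does not then finish the proof, because $q'$ can vary wildly where both $p'$ and $\tilde p'$ are tiny. Section A.4 replaces $\log(q'/q)$ by an upper bound that is stable under Hellinger perturbations and still has negative mean. Section A.5 controls its fluctuations, and Section A.6 computes the rates.

### A.3. Proof of the Stability Inequality

Let $\tau_i$ be the slope of the least squares affine fit to $\varphi_i-\varphi_i^*$ on $J_i$.

**Proposition A.3.** *For all $\varphi_i,\varphi_j\in\Phi_B$,*

$$H^2(f_{\varphi_i,-\tau_i},f_i)+\min\{(\tau_i-\tau_j)^2,1\}\le C\,\mathcal E_{ij}.$$

*Proof.* Write $\mathcal E=\mathcal E_{ij}=\mathcal E_{ji}$. Let $\mathcal E(D)$ be the same integral with $D$ held fixed. Then $\mathcal E=\int\mathcal E(D)\,d\mu(D)$ and $\mathcal E(D)=\mathcal E(-D)$.

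*Step 1: reduction to bounded steepness.* Let $A_1$ be a large constant. If $\sigma_i^--\sigma_j^+\ge A_1$ or $\sigma_j^--\sigma_i^+\ge A_1$, then Lemma A.2(c) gives $\mathcal E\ge c$, and the claim follows.

Otherwise all four slopes lie within $2A_1$ of each other. Adding the same linear function to both candidates changes neither side of the claim, so we may assume $s_i,s_j\le2A_1$. By Lemma A.2(a), the functions $u=\log(g_i/f_i)$ and $v=\log(g_j/f_j)$ are then bounded by $C$ on their cores.

*Step 2: the cores.* In this step, translate both cores to $J=[0,2L-h]$. For $0\le D\le L$, let $J^D=[0,2L-h-D]$, which has measure at least $L$. Write $\Delta_Du(x)=u(x+D)-u(x)$.

Take $x,y\in J^D$ and $\omega=(x,y+D,D)$. Then $p,\tilde p,p',\tilde p'\in[c,C]$, and the log odds of $q$ and $q'$ differ by $\Delta_Du(x)-\Delta_Dv(y)$. Therefore

$$\iint_{J^D\times J^D}\big(\Delta_Du(x)-\Delta_Dv(y)\big)^2\le C\,\mathcal E(D).$$

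Let $\kappa(D)$ be the mean of $\Delta_Dv$ on $J^D$. Expanding the square gives

$$\int_{J^D}(\Delta_Du-\kappa(D))^2+\int_{J^D}(\Delta_Dv-\kappa(D))^2\le C\,\mathcal E(D). \tag{6}$$

Choose $D_0\in[L/2,L]$ with $\mathcal E(D_0)\le C\mathcal E$. We have the identity

$$\int_{[0,D_0)}\Delta_Du=\int_{[0,D)}\Delta_{D_0}u,$$

because both sides equal $\int_{[0,D+D_0)}u-\int_{[0,D)}u-\int_{[0,D_0)}u$. The two ranges of integration lie in $J^D$ and $J^{D_0}$, respectively. By (6) and Cauchy–Schwarz,

$$\big(D_0\kappa(D)-D\kappa(D_0)\big)^2\le C(\mathcal E(D)+\mathcal E).$$

Set $t=\kappa(D_0)/D_0$ and $\bar u(x)=u(x)-tx$. Substitute into (6) and integrate over $D\in[0,L]$ to obtain

$$\iint_{x,x'\in J,\ |x-x'|\le L}(\bar u(x)-\bar u(x'))^2\le C\mathcal E.$$

The interval $J$ is a union of three intervals of length $L$, with consecutive overlaps of measure at least $L/2$. On each of them, $\bar u$ is within $C\sqrt{\mathcal E}$ of its mean in $L^2$. The overlaps show that these means differ by at most $C\sqrt{\mathcal E}$. The same argument applies to $v$, with the same $t$.

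Returning to the original coordinates, there are $t,\alpha,\alpha'$, all bounded by $C$, such that

$$\int_{J_i}(u-tx-\alpha)^2+\int_{J_j}(v-ty-\alpha')^2\le C\mathcal E. \tag{7}$$

Projecting onto affine functions gives $(\tau_i-t)^2+(\tau_j-t)^2\le C\mathcal E$.

*Step 3: the tails.* Put $F=\sqrt{f_i}$ and $G=\sqrt{g_i}\,e^{-(tx+\alpha)/2}$. Define $F_j,G_j$ likewise, using $\alpha'$. The common tilt cancels in $q'$, so $q'$ can be computed from $G^2$ and $G_j^2$. By (7), $\int_{J_i}(G-F)^2\le C\mathcal E$.

For $a_i\le x\le1-D_0$ and $y,y-D_0\in J_j$, define

$$r=\frac{F(x+D_0)}{F(x)},\quad r'=\frac{G(x+D_0)}{G(x)},\quad \rho=\frac{F_j(y-D_0)}{F_j(y)},\quad \rho'=\frac{G_j(y-D_0)}{G_j(y)}.$$

By (5) and Lemma A.2(a), $r,r'\le C$ and $\rho,\rho'\in[c,C]$. By (7), $\int(\rho-\rho')^2\,d\mu(y)\le C\mathcal E$.

At $\omega=(x,y,D_0)$, we have $\sqrt{1-q}=r\rho/\sqrt{1+(r\rho)^2}$, and likewise for $q'$. The map $z\mapsto z/\sqrt{1+z^2}$ is bi-Lipschitz on bounded intervals. Hence $|r\rho-r'\rho'|\le Cd(q,q')$, and so

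$$(r-r')^2\le Cd^2(q,q')+C(\rho-\rho')^2.$$

Multiply by $f_i(x)f_j(y)$ and integrate. The range of $y$ has $f_j$-mass at least $c$, so $\int F^2(r-r')^2\,d\mu(x)\le C\mathcal E$. Moreover,

$$|G-F|(x+D_0)\le r'\,|G-F|(x)+F(x)\,|r-r'|.$$

For every $b\ge b_i$, it follows that

$$\int_{[a_i,\,b+D_0]\cap\mathbb X}(G-F)^2\le C\int_{[a_i,\,b]\cap\mathbb X}(G-F)^2+C\mathcal E.$$

At most $2/L+1$ iterations reach the right end of $\mathbb X$. The left tail is treated in the same way, with $-D_0$. Thus $\|G-F\|_2^2\le C\mathcal E$.

Normalizing $G$ at most doubles this distance, so $H^2(f_{\varphi_i,-t},f_i)\le C\mathcal E$. Inequality (3) and the bounds on $\tau_i-t$ and $\tau_j-t$ finish the proof. ∎

**Proof of Theorem 4.1.** Apply (A3) to $z_i=\cos(\xi\tau_i)$ and to $z_i=\sin(\xi\tau_i)$. Add the two inequalities and average over a standard normal $\xi$. Since $1-e^{-z^2/2}$ is comparable to $\min\{z^2,1\}$, Proposition A.3 gives

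$$\sum_{i,j}\pi_i\pi_j\min\{(\tau_i-\tau_j)^2,1\}\le C\sum_{i,j}\pi_{ij}\mathcal E_{ij}.$$

By (3), for every $j$,

$$\mathcal D(\boldsymbol\varphi)\le\sum_i\pi_i\Big(2H^2(f_{\varphi_i,-\tau_i},f_i)+4\min\{(\tau_i-\tau_j)^2,1\}\Big).$$

Average over $j$ with weights $\pi_j$, and apply Proposition A.3 to the first term. ∎

### A.4. A Stable Upper Bound for the Log Likelihood Ratio

Fix a pair $(i,j)$, together with $\eta\in(0,1)$ and $R\ge2$. Define

$$\zeta=\frac{(\sqrt{p'},\sqrt{\tilde p'})}{\sqrt{p+\tilde p}}\in\mathbb R^2,\qquad \sqrt{\bar q}=1-\frac{|\zeta|-\zeta_1}{\max\{|\zeta|,\eta\}},\qquad \gamma=\max\Big\{\log\frac{\bar q}{q},\,-R\Big\}. \tag{8}$$

Then $q'\le\bar q\le1$, with $\bar q=q'$ when $|\zeta|\ge\eta$. In particular, $\gamma\ge\log(q'/q)$, and $\gamma=0$ at the truth. The function $\sqrt{\bar q}$ is $(3/\eta)$-Lipschitz in $\zeta$.

**Lemma A.4.** *For each $\bar A$, there are $R$ and $\eta$, depending only on $\bar A$ and $B$, such that $s_i,s_j\le\bar A$ implies*

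$$\int\gamma\,p\,w_{ij}\le-c\,\mathcal E_{ij}.$$

*The constant $c$ does not depend on $\bar A$.*

*Proof.* Let $\mathcal I=\{|\zeta|<\eta\}$, which is invariant under the involution. Put

$$M=\int_{\mathcal I}(p+\tilde p),\qquad U=\int_{\mathcal I^c}p\ \mathbf 1\{q'\le e^{-R}q\}.$$

Since $\gamma\le\log(1/q)\le\tilde p/p$, the set $\mathcal I$ contributes at most $CM$ to the integral.

The function $p(q'/q-1)=(p+\tilde p)(q'-q)$ is odd under the involution. Hence $\mathcal I^c$ contributes $-\int_{\mathcal I^c}p\,w_{ij}\Psi(q'/q)$, where

$$\Psi(z)=z-1-\max\{\log z,-R\}\ \ge\ \tfrac12(\sqrt z-1)^2+\tfrac{R-1}2\,\mathbf 1\{z\le e^{-R}\}.$$

By symmetry, $\int_{\mathcal I^c}p(\sqrt{q'/q}-1)^2\ge\frac12(\mathcal E_{ij}-2M)$. Consequently,

$$\int\gamma\,p\,w_{ij}\le-c\,\mathcal E_{ij}+CM-c(R-1)U. \tag{9}$$

We will show that $M\le CU$ when $\eta$ is small enough, with $C$ independent of $R$ and $\bar A$. A large $R$ in (9) then proves the lemma.

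Let $u=\log(g_i/f_i)$ and $v=\log(g_j/f_j)$. By Lemma A.2(a), they are bounded on their cores by some $C_1=C_1(\bar A,B)$. Let $C_2=C_2(B)$ be large, and set

$$\Lambda=R+2C_1+C_2,\qquad R_1=C_1+(2/L+1)\Lambda.$$

For $D\in[L/2,L]$, call $x$ a *$D$-cliff* if

$$x-D\ge a_i,\qquad u(x-D)\ge-R_1,\qquad u(x)<u(x-D)-\Lambda.$$

Suppose $x>b_i$ and $u(x)<-R_1$. The point $x$ can be reached from $J_i$ in at most $2/L+1$ steps of size $D$. Some step lowers $u$ by more than $\Lambda$, and the first such step ends at a $D$-cliff. By (5), $f_i(x)$ is at most $C$ times the density at that cliff. Summing over the possible numbers of remaining steps gives

$$\int_{\{x>b_i,\ u<-R_1\}}f_i\ \le\ C\int_{\{D\text{-cliffs}\}}f_i. \tag{10}$$

Now let $x$ be a $D$-cliff, let $y,y+D\in J_j$, and take $\omega=(x,y,-D)$. By Lemma A.1, $p\le C\tilde p$. Thus, for small enough $\eta$,

$$\tilde p'\ge e^{-R_1-C_1}\tilde p\ge\eta^2(p+\tilde p),$$

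so $\omega\notin\mathcal I$. Also,

$$\frac{q'}q\le C\,\frac{p'/p}{\tilde p'/\tilde p}\le Ce^{2C_1-\Lambda}\le e^{-R}.$$

All these points $\omega$ are counted in $U$. Integrating (10) over $y$ and $D$ bounds its left side by $CU$. The same argument applies to the left tail and to item $j$. Therefore

$$\int_{\{u<-R_1\}}f_i+\int_{\{v<-R_1\}}f_j\le CU.$$

Finally, require $2\eta^2\le e^{-2R_1}$. If $\omega\in\mathcal I$ and $p\ge\tilde p$, then $p'<2\eta^2p$. Hence $u(x)<-R_1$ or $v(y)<-R_1$. By symmetry, $M\le4\int_{\mathcal I\cap\{p\ge\tilde p\}}p\le CU$. ∎

Lemma A.4 does not cover very steep candidates. The spectral gap handles them.

**Lemma A.5.** *There are constants $\bar A,A',\delta_0$, depending only on $B$, with the following property. Suppose $\boldsymbol\varphi\in\Phi_B^m$ satisfies*

$$\mathcal D(\boldsymbol\varphi)=\delta^2\le\delta_0^2,\qquad \sum_i\pi_iH^2(g_i,f_i)\le2\delta^2.$$

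*Then there are a set $S$ of items and a function $\gamma\ge\log(q'/q)$ such that:*

*(a) $\pi(S)\le C\delta^2$, and $s_i\le\bar A$ for $i\notin S$.*

*(b) On pairs outside $S$, $\gamma$ is given by (8).*

*(c) On all other pairs, $|\gamma|\le A'+\log(1/q)$. The set $S$ and this part of $\gamma$ have at most $4^m$ possible values.*

*(d) $\sum_l\mathbb E\,\gamma(Z_l)\le-cn\delta^2$.*

*Proof.* Let $A\ge A_0$ and an integer $T\ge2$ be chosen below. Put $\bar A=TA$, $A'=AL/2-4B$ and $S_k=\{i:s_i>kA\}$. Until the last paragraph, $c$ and $C$ do not depend on $A$ or $T$.

By Lemma A.2(b), $\pi(S_1)\le C\delta^2$, which is at most $1/2$ for small $\delta_0$. Applying (A3) to an indicator gives $\pi(S_k\times S_k^c)\ge\pi(S_k)/(2B)$ for $k\ge1$.

Let $k\in\{2,\dots,T\}$ be the first index with $\pi(S_{k-1}\setminus S_k)\le\pi(S_k)/(4B)$. If there is none, take $k=T$. Set $S=S_k$. In these two cases, respectively,

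$$\pi(S\times S_{k-1}^c)\ge\frac{\pi(S)}{4B}\qquad\text{or}\qquad\pi(S)\le C\Big(1+\frac1{4B}\Big)^{1-T}\delta^2. \tag{11}$$

Define $\gamma$ on ordered pairs as follows.

- If $i,j\notin S$, use (8) with the constants of Lemma A.4.
- If $i\in S$ and $j\notin S_{k-1}$, use $\log(1/q)-A'\mathbf 1_E$. Here $E=E_{ij}$ if $s_i=\sigma_i^-$, and otherwise $E=\{(x,y,D):(y,x,-D)\in E_{ji}\}$.
- On all remaining pairs, use $\log(1/q)$.

In the second case, $s_i-s_j>A$. This gives $\sigma_i^--\sigma_j^+>A$ or $\sigma_j^--\sigma_i^+>A$, according to the choice of $E$. By Lemma A.2(c), $\gamma\ge\log(q'/q)$ there, and hence everywhere.

Each item carries one of four labels: outside $S_{k-1}$, in $S_{k-1}\setminus S$, or in $S$ with one of two signs. These labels determine the last two cases, which proves (a)–(c).

For (d), note that $\int p\log(1/q)\le C$ and $\mathcal E_{ij}\le C$. Pairs meeting $S$ have total weight at most $2\pi(S)$. Combining (4), Lemma A.4, Theorem 4.1 and Lemma A.2(c) gives

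$$\frac1n\sum_l\mathbb E\,\gamma(Z_l)\le-c\delta^2+C\pi(S)-cA'\,\pi(S\times S_{k-1}^c).$$

Choose $A$ so large that $A'>0$ and the last two terms have a nonpositive sum in the first case of (11). Choose $T$ so large that $C\pi(S)\le c\delta^2/2$ in the second case. ∎

### A.5. Proof of Theorem 5.1

We use the following bracketing inequality (Massart, 2007, Theorem 6.8 and Corollary 6.9). Let $Z_1,\dots,Z_{n_0}$ be independent. Say that a function $\gamma$ has *size* at most $\nu$ if

$$\sum_l\mathbb E|\gamma(Z_l)|^k\le k!\,4^k\nu^2\qquad\text{for all }k\ge2.$$

Suppose every member of a class has size at most $\nu$. Suppose also that, for each $r>0$, the class is covered by $e^{\mathsf H(r)}$ brackets whose widths have size at most $r$. Then, with probability at least $1-e^{-\lambda}$,

$$\sup_\gamma\sum_l\big(\gamma(Z_l)-\mathbb E\gamma(Z_l)\big)\le C\Big(\int_0^\nu\sqrt{\mathsf H(r)}\,dr+\Big(1+\frac{\nu}{\sqrt{n_0}}\Big)\mathsf H(\nu)+\nu\sqrt\lambda+\lambda\Big). \tag{12}$$

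Here $C$ is absolute, and outer probability is used for uncountable classes. We also use the elementary inequality

$$\log^k(1+V)\le k!\,\big(V-\log(1+V)\big)\le k!\,V^2/2\qquad(V\ge0,\ k\ge2). \tag{13}$$

Consider all $\boldsymbol\varphi\in\mathcal C$ with $\mathcal D(\boldsymbol\varphi)=\delta^2$. A common tilt leaves $q'$ unchanged, so we tilt each one to satisfy the hypothesis of Lemma A.5. Let $\Gamma$ be the resulting class of functions $\gamma$. By Lemma A.2(a), $\sqrt{g_i}\le C_0$ for $i\notin S$. This fixes the constant $C_0$ of Section 5.

*Brackets.* Take two candidates with the same labels that lie in the same $\varepsilon$-bracket of $\mathcal G(\delta)$. Let $\Delta_i$ be the width of that bracket for item $i$. Their functions $\gamma_1,\gamma_2$ agree on pairs meeting $S$. On other pairs, the Lipschitz property of (8) and the truncation at $-R$ give

$$|\gamma_1-\gamma_2|\le2\log(1+V),\qquad V=C\,\frac{\Delta_i(x)+\Delta_i(x+D)+\Delta_j(y)+\Delta_j(y-D)}{\sqrt p}. \tag{14}$$

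In (4), the factor $p$ cancels the denominator of $V^2$. Hence $\sum_l\mathbb EV^2\le Cn\varepsilon^2$. By (13), the bracket $\gamma_1\pm2\log(1+V)$ has a width of size at most $C\sqrt n\,\varepsilon$. Therefore

$$\mathsf H(C\sqrt n\,\varepsilon)\le m\log4+\mathcal H(\varepsilon,\delta).$$

*Size.* On pairs outside $S$, compare the candidate with the truth. The argument for (14) applies with $\gamma_2=0$ and $\Delta_i=|\sqrt{g_i}-\sqrt{f_i}|$. On pairs meeting $S$, Lemma A.5(c) gives $|\gamma|\le2\log(1+C/\sqrt p)$, and these pairs have weight at most $C\delta^2$. By (4) and (13), every $\gamma\in\Gamma$ has size at most $\nu=C\sqrt n\,\delta$.

*Conclusion.* The integrand of $\mathcal J(\delta)$ is nonincreasing, and $n\le n_0$. So the right side of (12) is at most

$$C\big(\sqrt n\,\mathcal J(\delta)+\mathcal J(\delta)^2/\delta^2+\delta\sqrt{n\lambda}+\lambda\big).$$

Let $c_*$ be the constant in the statement of the theorem, and take $\lambda=c_*n\delta^2$. For small $c_*$, this bound is less than half the magnitude of the bound in Lemma A.5(d). The hypothesis also implies $n\delta^2\ge m/c_*^2$. By (2), with probability at least $1-e^{-c_*n\delta^2}$,

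$$\mathcal L(\boldsymbol\varphi)>\mathcal L(\boldsymbol\varphi^*)+1\qquad\text{for all }\boldsymbol\varphi\in\mathcal C\text{ with }\mathcal D(\boldsymbol\varphi)=\delta^2. \tag{15}$$

Members of $\Phi_B$ are bounded, so (3) shows that $\mathcal D$ is continuous on the segment from $\boldsymbol\varphi^*$ to $\hat{\boldsymbol\varphi}$. By convexity, $\mathcal L\le\mathcal L(\boldsymbol\varphi^*)+1$ on that segment. If $\mathcal D(\hat{\boldsymbol\varphi})\ge\delta^2$, some point of the segment would contradict (15). ∎

### A.6. Final Error Bounds

**Lemma A.6.** *The log-concave functions $G:\mathbb X\to(0,1]$ have $\varepsilon$-bracketing entropy at most $C\varepsilon^{-1/2}$ in $L^2(\mu)$, for an absolute constant $C$.*

*Proof.* Convex functions from an interval of length at most one into $[0,1]$ have bracketing entropy $O(\varepsilon^{-1/2})$ in Lebesgue $L^2$ (Doss & Wellner, 2016; Gao & Wellner, 2017).

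The same holds on a lattice interval. This is immediate for a single point. Otherwise, interpolate linearly. The difference of two interpolants is affine between adjacent lattice points. So $h$ times its square at either endpoint is at most four times its squared integral between them. Taking pointwise extrema over the interpolants in a Lebesgue $\varepsilon$-bracket thus gives a lattice bracket of size at most $\sqrt8\,\varepsilon$.

Now let $\varepsilon\le1/2$, $V=-\log G$ and $k_0=\lceil\log(1/\varepsilon)\rceil$. Partition $\mathbb X$ into $O(k_0/\varepsilon^2)$ intervals, called cells, each of which is a single point or has measure at most $\varepsilon^2/k_0$.

For each $k\le k_0$, the set $\{V\le k\}$ is an interval. Record which cells it contains and which it cuts. The logarithm of the number of possible records is $O(\log^2(1/\varepsilon))$. Given the record, bracket $G$ as follows.

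- At most $2k_0$ cells are cut, and none of them is a single point. Use $[0,1]$ on them.
- On cells where $V>k_0$, use $[0,\varepsilon]$.
- On the union of the cells contained in $\{V\le k\}$, bracket $V$ to accuracy $\varepsilon e^{k/2}$. This costs entropy $O(\sqrt k\,e^{-k/4}\varepsilon^{-1/2})$. Use this bracket on the uncut cells first included at level $k$. There $V\ge k-1$, so the induced bracket for $G$ has squared size at most $\varepsilon^2e^{2-k}$.

Summing over $k$ gives squared size $O(\varepsilon^2)$ and entropy $O(\varepsilon^{-1/2})$.For $1/2<\varepsilon<1$, use the brackets for $1/2$. For $\varepsilon\ge1$, at most a bounded number of brackets is needed, and a single bracket suffices once $\varepsilon\ge\sqrt2$. ∎

**Proof of Theorem 4.2.** Truncation at $C_0$ preserves log-concavity. Applying Lemma A.6 to each item gives $\mathcal H(\varepsilon,\delta)\le Cm\varepsilon^{-1/2}$. Hence $\mathcal J(\delta)\le C\sqrt m\,\delta^{3/4}$ for $\delta\le1$. The entropy condition of Theorem 5.1 therefore holds when $\delta^2\ge CN^{-4/5}$.

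For finite $K$, represent a tuple $(G_i)$ by the coordinates $\sqrt{\pi_ih}\,G_i(x)$. Then $\mathcal G(\delta)$ lies in a Euclidean ball of radius $\sqrt2\delta$ in dimension $d=m(K+1)$. Grid cubes of side $\varepsilon/\sqrt d$ are $\varepsilon$-brackets. By a volume comparison, at most $(C\delta/\varepsilon)^d$ of them meet the ball when $\varepsilon\le\delta$. Thus $\mathcal J(\delta)\le C\delta\sqrt{mK}$, and the entropy condition also holds when $\delta^2\ge CK/N$.

Take $\delta^2=C(\min\{K/N,N^{-4/5}\}+\lambda/n)$. If $\delta\le c$, apply Theorem 5.1. Otherwise the claim follows from $\mathcal D\le2$, after enlarging $C$. Integrating the tail gives the bound in expectation. ∎

**Proof of Corollary 5.2.** The volume argument did not use concavity, which proves (a).

For (b), the function $tx$ is a concave approximant of $\varphi_i+tx$. By Lemma A.2(b), the tilts in $\mathcal G(\delta)$ satisfy $|t|\le A_0$ when $\delta$ is small. The supremum-norm entropy $O(\varepsilon^{-1/s})$ of a Hölder ball then gives $\mathcal J(\delta)\le C_{B,s}\sqrt m\,\delta^{1-1/(2s)}$. Conclude as above. ∎

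**Proof of Corollary 5.3.** Fix a bounded-degree expander on the items, and split its edges into $O(1)$ matchings. Assign these matchings to the users cyclically. We may assume that $n$ is at least the number of matchings, since the claim is otherwise trivial.

Let $b=\max\{2,\lceil1/p\rceil\}\le m$. For each user, partition the items into blocks of size between $b$ and $2b$, keeping matched items together. From each block in which the user answered at least two items, select a uniformly random answered pair. Each block supplies a pair with probability bounded below by an absolute constant.

The blocks act as independent users in the sense of Section 2. The expected number of pairs is of order $nm/b\asymp nmp$, and $\pi_i\asymp1/m$. For each block $Q$,

$$\frac1{|Q|}\sum_{i,j\in Q}(z_i-z_j)^2=2\sum_{i\in Q}(z_i-\bar z_Q)^2\ge\sum_{\text{matched }\{i,j\}\subset Q}(z_i-z_j)^2.$$

Summing over blocks and users, we obtain

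$$\sum_{i,j}\pi_{ij}(z_i-z_j)^2\ \ge\ \frac cm\sum_{\text{expander edges }\{i,j\}}(z_i-z_j)^2.$$

Thus (A3) holds with an absolute constant. Theorem 4.2 applies with $N\asymp np$. ∎

### A.7. Proofs of Lower Bounds

**Proof of Theorem 4.3.** Fix the first $\lfloor m/2\rfloor$ items at $\varphi^0(x)=-x^2$, and call them anchors.

*Removing the common tilt.* Given an estimator, let $\hat t$ minimize its total squared Hellinger error on the anchors. This uses only known quantities. Let $t^*$ attain $\mathcal D=\mathcal D(\hat{\boldsymbol\varphi})$. Approximate minimizers suffice for both.

For some anchor $i$, both $f_{\hat\varphi_i,\hat t}$ and $f_{\hat\varphi_i,t^*}$ are within $C\sqrt{\mathcal D}$ of $f_i$ in Hellinger distance. Their means therefore differ by at most $C\sqrt{\mathcal D}$. The mean of $f_{\hat\varphi_i,t}$ increases in $t$, with derivative equal to the variance. If $\mathcal D$ is small, this variance is at least $c$ for $|t-t^*|\le1$. It follows that $|\hat t-t^*|\le C\sqrt{\mathcal D}$. By (3),

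$$\frac1m\sum_iH^2(f_{\hat\varphi_i,\hat t},f_i)\le C\mathcal D.$$

This inequality is trivial when $\mathcal D\ge c$. So it suffices to bound the ordinary Hellinger risk from below.

*The hypercube.* Let $k=\lceil\min\{K,N^{1/5}\}/8\rceil$. Choose points $x_1,\dots,x_k\in\mathbb X\cap[1/2,1]$ at mutual distances at least $1/(4k)$. Put

$$\psi_r(x)=\big(1-64k^2(x-x_r)^2\big)_+^3.$$

These functions are nonzero on disjoint sets and vanish on $[0,3/8]$. They satisfy $\int\psi_r^2\asymp1/k$ and $|\psi_r''|\le Ck^2$.

Give each remaining item the function $\varphi^0+a\sum_r\epsilon_{ir}\psi_r$, where

$$\epsilon_{ir}\in\{0,1\},\qquad a=c_0\min\{1,\sqrt{k/N}\}\le c_0k^{-2}.$$

For a small absolute $c_0$, these functions are concave and their densities have variance at least $1/100$.

For uniformly bounded log densities, both the squared Hellinger distance and the Kullback–Leibler divergence are comparable to $\inf_\alpha\int(\varphi-\varphi'-\alpha)^2$. Here this is comparable to $\int(\varphi-\varphi')^2$, because the difference vanishes on $[0,3/8]$.

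The average squared Hellinger distance between two hypotheses is therefore at least $ca^2/(mk)$ times their Hamming distance. For neighboring hypotheses, the data laws have divergence at most $CNa^2/k\le1$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives a risk of at least $ca^2$, which has the stated order. ∎

**Proof of Theorem 4.4.** In both parts, we construct two models with identical items and independent random abilities that give the same data law. A lower bound with random abilities also holds for the supremum over fixed abilities.

In each construction, the two item densities $f,f'$ have a log ratio that is not affine on their common support. No estimate can have arbitrarily small loss under both. Otherwise $\log(f'/f)$ would be a limit in measure of affine functions, and hence affine. The two losses therefore have a sum bounded below, which gives the risk bound.

(a) In the first model, take $\varphi=0$ and $\theta=0$. In the second, take $\varphi(x)=-\log\cosh(x-\frac12)$, with $\theta=\pm1$ equally likely. By symmetry, the normalizing constants of $e^{\pm(x-1/2)}/\cosh(x-\frac12)$ agree. A single response is thus uniform in both models. The second function is concave, and it is not affine when $K\ge2$.

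(b) It suffices to consider $Q=K-1$ responses per user. First allow weights $(1,\lambda,1)$ on the scores $(0,h,1)$, and weight zero elsewhere. Let $Z_\lambda(\theta)=1+\lambda e^{h\theta}+e^\theta$.

If the ability law is $Z_\lambda^Q\,d\nu$, then a response vector with total $s$ and with $j$ entries equal to $h$ has probability

$$\lambda^j\int e^{\theta s}\,d\nu(\theta).$$

Since $j<K$, the total determines $j=j(s)$.

For $\lambda=1$, let $\nu$ be the multiple of Lebesgue measure on $[-1,1]$ for which the ability law has mass one. The finitely many functions $\theta\mapsto e^{\theta s}$ are linearly independent. So, for $\lambda\ne1$ close enough to one, we can add a small linear combination of them to the density of $\nu$ and obtain a positive measure $\nu'$ with

$$\int e^{\theta s}\,d\nu'=\lambda^{-j(s)}\int e^{\theta s}\,d\nu\qquad\text{for every possible total }s.$$

All response probabilities then agree in the two models. Summing them shows that $Z_\lambda^Q\,d\nu'$ is a probability law. Up to a constant, the log ratio of the item densities is $(0,\log\lambda,0)$, which is not affine. Both variances exceed $1/100$.

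Finally, give the omitted scores a positive weight tending to zero, so that all thresholds are finite. For any fixed design, the data laws converge in total variation and the losses converge uniformly. The lower bound therefore persists, with a constant that depends only on $K$. ∎
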